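# On the Role of Dimension in Discounted Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for offline reinforcement learning (RL) in linear MDPs usually grow polynomially with the feature dimension $d$. For $N$ transitions, coverage coefficient $c^\dagger$ and horizon $H=1/(1-\gamma)$, Hu et al. (2022) bound the statistical error by $\tilde O(H^2\sqrt{c^\dagger d^3/N})$, and the best known rate has $d$ in place of $d^3$. This paper determines how $d$ enters under their coverage condition, for finitely many actions and non-adaptive data. There are two effects. First, the discount factor caps the dimension: the leading term is $H^2\sqrt{c^\dagger\min\{d,H\}/N}$, and this is minimax optimal. Second, the dimension returns in a lower-order term, because the same transitions serve every Bellman backup. For fixed $\gamma$ and finite state spaces, the minimax rate is $\sqrt{c^\dagger/N}+d^{1/4}(c^\dagger/N)^{3/4}$ up to logarithms. Without any coverage assumption, we reduce the multiplier of the elliptical uncertainty from $\sqrt d$ to $d^{1/4}$ on arbitrary state spaces, and to the optimal power $d^{1/6}$ on finite ones.

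## 1 Introduction

Offline RL learns a policy from a fixed dataset, so its guarantees depend on how well that dataset covers a good policy. Hu et al. (2022, Theorem 3.3) study a learner that plans with a guidance discount factor $\gamma$ and is evaluated at $\gamma_e\ge\gamma$. Suppose the optimal policy is covered from every initial state with coefficient $c^\dagger$. For rewards in $[0,1]$, they prove

$$
\mathrm{SubOpt}(\hat\pi;\gamma_e)\le \tilde O\Big(H^2\sqrt{c^\dagger d^3/N}\Big)+\frac{\gamma_e-\gamma}{(1-\gamma)(1-\gamma_e)} .
$$

Other forms of pessimism reduce $d^3$ to $d$. The remaining factor comes from uniform concentration, which is used because the value estimate depends on the data that evaluate it. This raises a question:

<p align="center"><i>How much does the dimension cost in discounted offline RL, and how does the discount factor change that cost?</i></p>

Table 1 gives our answer. The upper bounds come from a value iteration that reuses data only through randomized regressions and needs no knowledge of $c^\dagger$. The lower bound matches the leading term in all of $c^\dagger,d,H,N$. For fixed $\gamma$, it matches the whole finite-state bound.

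| Result | Statistical error |
|---|---|
| Hu et al. (2022) | $H^2\sqrt{c^\dagger d^3/N}$ |
| Best earlier rate (Section 1.1) | $H^2\sqrt{c^\dagger d/N}$ |
| Theorem 3.3, any state space | $H^2\sqrt{c^\dagger m/N}\cdot\min\{1+(c^\dagger dH^3/N)^{1/2},\ d^{1/4}\}$ |
| Theorem 3.3, finite state space | $H^2\sqrt{c^\dagger m/N}\cdot\min\{1+(c^\dagger dH^5/N)^{1/4},\ (dH^2)^{1/6}\}$ |
| Theorem 3.4, lower bound | $\min\{H,\ H^2\sqrt{c^\dagger m/N}+Hd^{1/4}(c^\dagger/N)^{3/4}\}$ |

*Table 1. Here $m=\min\{d,H\}$. Logarithms are omitted. In our upper bounds they include the number of actions, and in the finite-state row also the number of states.*

Unlike Hu et al., we require a finite action set and a non-adaptive design, such as i.i.d. transitions. Some condition on the design is to be expected, since adaptive covariates force a dimension factor even for one coordinate in linear regression (Khamaru et al., 2021).

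### 1.1 Related Works

**Pessimism in Linear MDPs.** Jin et al. (2021) bound the suboptimality by $d$ times the expected elliptical uncertainty of the optimal policy, up to horizon factors. Xie et al. (2021) and Zanette et al. (2021) reduce the multiplier to $\sqrt d$, in the discounted and episodic settings respectively. Their methods give the second row of Table 1, and need coverage only from the initial distribution. Neu and Okolo (2024) give an efficient discounted algorithm under a weak coverage condition, with a factor $d$. Xiong et al. (2023) refine the horizon dependence under uniform coverage and keep the factor $\sqrt d$. Dimension-free confidence widths are classical in finite-armed linear bandits (Auer, 2002). For evaluating a *fixed* policy, Amortila et al. (2026) obtain a dimension-free leading term after a burn-in, and a factor $\sqrt d$ without one.

**Data Reuse and Value Iteration.** Using noise to limit overfitting is the central idea of adaptive data analysis (Dwork et al., 2015). Our Lemma B.1 is closest to the average stability of Feldman and Steinke (2018), and its proof uses Stein's method in the manner of Chatterjee (2007). Our finite-state estimator adapts iterative query release with the exponential mechanism (Hardt et al., 2012). Monotone value iteration with truncated increments, each estimated from a fresh batch, is due to Jin et al. (2024). Centering the error at a fixed reference value follows Xiong et al. (2023), and cutting off poorly covered backups follows Liu et al. (2020).

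## 2 Preliminaries

We work with an MDP with measurable state space $\mathcal S$, finite action set $\mathcal A$ and a fixed initial distribution $\mu_0$, which the learner need not know. Rewards lie in $[0,1]$; for rewards in $[0,r_{\max}]$, multiply all bounds by $r_{\max}$. Write $z=(s,a)$ and $H=1/(1-\gamma)$.

For a stationary policy $\pi$, let $V^\pi$ be its value function at discount $\gamma$, let $V_\gamma(\pi)=\mathbb E_{\mu_0}V^\pi$, and let $\nu^\pi$ be its normalized discounted state-action occupancy from $\mu_0$. Set $\mathrm{SubOpt}(\pi;\gamma)=\sup_{\pi'}V_\gamma(\pi')-V_\gamma(\pi)$.

**Definition 2.1 (Linear MDP).** For a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, both the transition law $P(\cdot\mid z)$ and the mean reward $r(z)$ are linear functions of $\phi(z)$.

This contains the model $P(s'\mid z)=\phi(z)^\top M\psi(s')$ of Hu et al. Our upper bounds need no norm conditions, and our hard instances satisfy theirs.

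**Assumption 2.2 (Non-adaptive design).** The dataset is $\{(z_i,r_i,s_i')\}_{i=1}^N$ with $N\ge2$. Given $z_1,\dots,z_N$, the outcomes $X_i=(r_i,s_i')$ are independent, $\mathbb E r_i=r(z_i)$, and $s_i'\sim P_i:=P(\cdot\mid z_i)$.

Let $\Lambda=\sum_i\phi(z_i)\phi(z_i)^\top$ and $\Sigma_{\mathcal D}=\Lambda/N$.

**Definition 2.3 (Coverage).** The data have coverage $c^\dagger$ if some deterministic policy $\pi^*$, optimal at discount $\gamma$, satisfies $\Sigma_{\pi^*,s}\preceq c^\dagger\Sigma_{\mathcal D}$ for all $s$. Here $\Sigma_{\pi^*,s}$ is the mean of $\phi\phi^\top$ under the normalized discounted occupancy of $\pi^*$ started at $s$.

This is the condition of Hu et al. (2022, Lemma 3.1), with $\Sigma_{\pi^*,s}$ as used in their proof.

If $\phi(z)$ lies in the range of $\Lambda$, put $x(z)=(\Lambda^{+})^{1/2}\phi(z)$ and define the *uncertainty* $u(z)=\|x(z)\|_2$. Otherwise put $u(z)=\infty$. We work inside this range and replace $d$ by the rank of $\Lambda$, which only improves the upper bounds. Thus $d\le N$, and the vectors $x_i=x(z_i)$ satisfy $\sum_ix_ix_i^\top=I$.

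When $u(z)<\infty$, the weights $\alpha_i(z)=x(z)^\top x_i$ satisfy $\phi(z)=\sum_i\alpha_i(z)\phi(z_i)$. Hence

$$
P(\cdot\mid z)=\sum_i\alpha_i(z)P_i,\qquad r(z)=\sum_i\alpha_i(z)r(z_i),\qquad \|\alpha(z)\|_2=u(z). \tag{1}
$$

The weights sum to one, so $u(z)\ge N^{-1/2}$. For a fixed function $f$ of an outcome, write $\mathbb E_if=\mathbb E f(X_i)$ and $\theta(f)=\sum_ix_i\,\mathbb E_if$. By (1), if $f(r,s')=r+\gamma V(s')$, then $x(z)^\top\theta(f)=(r+\gamma PV)(z)$.

### 2.1 Randomized Pessimistic Value Iteration

Algorithm 1 calls a randomized estimator $\mathrm{Est}(f)$ of $\theta(f)$. We use two. The *Gaussian estimator* adds noise to least squares. The *sparse estimator*, for finite $\mathcal S$, splits the low-leverage samples into batches and summarizes the others by a few randomly selected features. Appendix A specifies both, together with the multipliers $\beta_k$. Let $J=\lceil H\log N\rceil$ and $K=2J$.

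> **Algorithm 1: Randomized Pessimistic Value Iteration**
>
> For each cutoff $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\tau\ge N^{-1/2}$, start from $V_0=0$, $\theta_{-1}=0$ and any deterministic $\pi_0$. For $k=0,\dots,K-1$:
>
> 1. Let $f_0(r,s')=r$, and $f_k(r,s')=\gamma(V_k-V_{k-1})(s')$ if $k\ge1$.
> 2. Set $\theta_k=\theta_{k-1}+\mathrm{Est}(f_k)$.
> 3. Set $Q_k(z)=x(z)^\top\theta_k-\beta_ku(z)$ if $u(z)\le\tau$, and $Q_k(z)=0$ otherwise.
> 4. Set $V_{k+1}(s)=\min\{H,\ V_k(s)+1,\ \max\{V_k(s),\max_aQ_k(s,a)\}\}$.
> 5. Set $\pi_{k+1}(s)\in\arg\max_aQ_k(s,a)$ if this maximum exceeds $V_k(s)$, and $\pi_{k+1}(s)=\pi_k(s)$ otherwise.
>
> Return $\hat\pi$, which at each $s$ plays $\pi_K(s)$ from the run with the largest $V_K(s)$.

Step 4 keeps every $f_k$ in $[0,1]$. The cutoff acts as a transition-dependent discount factor that drops to zero on poorly covered pairs. With the Gaussian estimator, training and evaluating $\hat\pi(s)$ take time polynomial in $N$, $d$, $H$ and $|\mathcal A|$.

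## 3 Theoretical Analysis

We first prove the upper bounds, and then show that both of their terms are needed. Throughout, $\iota=C_0\log(NH|\mathcal A|/\xi)$, where $\xi\in(0,1)$ is the confidence parameter and $C_0$ is a large absolute constant. For the sparse estimator, replace $|\mathcal A|$ by $|\mathcal S||\mathcal A|$ in $\iota$. The letters $c,C$ denote positive absolute constants.

### 3.1 Horizon Effect

The main step is a bound that needs no coverage assumption. Define

$$
\omega^\star(\tau)=\begin{cases}\min\{1+H\tau\sqrt d,\ d^{1/4}\}&\text{for the Gaussian estimator},\\[2pt] \min\{1+(H^2\tau\sqrt d)^{1/2},\ (dH^2)^{1/6}\}&\text{for the sparse estimator}.\end{cases}
$$

**Lemma 3.1.** In a linear MDP under Assumption 2.2, with probability at least $1-\xi/2$, every stationary policy $\pi$ and every $\tau\in(0,1]$ satisfy

$$
V_\gamma(\pi)-V_\gamma(\hat\pi)\le C\iota^4H^2\,\omega^\star(\tau)\,\mathbb E_{\nu^\pi}[u\wedge1]+H^2\,\nu^\pi(u>\tau).
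$$

*Proof.* The proof is in Appendix B.1. ∎

At $\tau=1$, the last term is at most $H^2\mathbb E_{\nu^\pi}[u\wedge1]$. The Gaussian estimator therefore loses at most $\tilde O(H^2d^{1/4}\mathbb E_{\nu^\pi}u)$ against every policy, at every sample size. The corresponding bound of Xie et al. (2021, Section 3.1) is $\tilde O(H^2d^{1/2}\mathbb E_{\nu^\pi}u)$.

The next lemma explains why the discount factor caps the dimension.

**Lemma 3.2.** Under coverage $c^\dagger$, we have $u(s,\pi^*(s))^2\le c^\dagger H/N$ for every $s$. Moreover, $\mathbb E_{\nu^{\pi^*}}u\le\sqrt{c^\dagger\min\{d,H\}/N}$.

*Proof.* The occupancy from $s$ gives mass at least $1/H$ to $z=(s,\pi^*(s))$. Hence $\phi(z)\phi(z)^\top\preceq(c^\dagger H/N)\Lambda$, which is the first claim. Also $\mathbb E_{\nu^{\pi^*}}u^2=\mathbb E_{s\sim\mu_0}\operatorname{tr}(\Lambda^+\Sigma_{\pi^*,s})\le c^\dagger d/N$. Take the smaller bound and apply Jensen's inequality. ∎

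**Theorem 3.3.** Consider a linear MDP under Assumption 2.2, and suppose the data have coverage $c^\dagger$ with probability at least $1-\xi/2$. Let $\gamma\le\gamma_e<1$. With probability at least $1-\xi$, Algorithm 1 satisfies

$$
\mathrm{SubOpt}(\hat\pi;\gamma_e)\le C\iota^4H^2\sqrt{\frac{c^\dagger\min\{d,H\}}{N}}\cdot\Omega+\frac{\gamma_e-\gamma}{(1-\gamma)(1-\gamma_e)},
$$

where

$$
\Omega=\begin{cases}\min\{1+(c^\dagger dH^3/N)^{1/2},\ d^{1/4}\}&\text{for the Gaussian estimator},\\[2pt] \min\{1+(c^\dagger dH^5/N)^{1/4},\ (dH^2)^{1/6}\}&\text{for the sparse estimator}.\end{cases}
$$

*Proof.* Comparing discounted sums term by term gives $0\le V_{\gamma_e}(\pi)-V_\gamma(\pi)\le\frac1{1-\gamma_e}-\frac1{1-\gamma}$ for every $\pi$ (Jiang et al., 2015). This accounts for the second term, so it remains to bound $\mathrm{SubOpt}(\hat\pi;\gamma)$.

Let $\tau=\sqrt{c^\dagger H/N}$. If $\tau>1$, the first term exceeds $H$ and there is nothing to prove. Otherwise apply Lemma 3.1 to $\pi^*$ and $\tau$. Lemma 3.2 gives $\nu^{\pi^*}(u>\tau)=0$ and bounds $\mathbb E_{\nu^{\pi^*}}u$. ∎

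Up to logarithms, the Gaussian bound compares with earlier work as follows.

- It improves the statistical term of Hu et al. by a factor of at least $d^{3/4}$ for all parameter values. This also holds for a randomized $\pi^*$, by taking $\tau=1$ and using only the trace bound.
- Once $N\ge c^\dagger dH^3$, it improves the rate $H^2\sqrt{c^\dagger d/N}$ by the factor $\sqrt{d/\min\{d,H\}}$.
- It is no worse than that rate whenever $d\ge H^2$ or $N\ge c^\dagger H^3\min\{d,H\}$. In the remaining range, the earlier rate can be smaller.

### 3.2 Data Reuse Effect

The factor $\Omega$ is the price of using the same samples in every backup. Part of it cannot be avoided.

**Theorem 3.4.** Let $\gamma\in[1/2,1)$, $d\ge5$, $c^\dagger\ge24$ and $N\ge2d$. Consider any learner that outputs a stationary, possibly randomized, policy $\hat\pi$. There is a linear MDP with two actions, at most $2d$ states and known rewards, together with a fixed design of coverage $c^\dagger$, on which

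$$
\mathbb E\,\mathrm{SubOpt}(\hat\pi;\gamma)\ge c\min\Big\{H,\ H^2\sqrt{\frac{c^\dagger\min\{d,H\}}N}\Big\}+\frac{cH}{\log d}\min\Big\{1,\ d^{1/4}\Big(\frac{c^\dagger}N\Big)^{3/4}\Big\}.
$$

*Proof.* The proof is in Appendix B.2. ∎

In the instance behind the second term, one unknown transition law affects both the chance of reaching a state and that state's value. The return contains the product of these two effects, and a single sample does not reveal its sign.

**Corollary 3.5.** Fix $\gamma=\gamma_e\in[1/2,1)$, and let $d,c^\dagger,N$ be as in Theorem 3.4. Over linear MDPs with $2d\le|\mathcal S|<\infty$ and $|\mathcal A|\ge2$, and fixed designs of coverage $c^\dagger$, the minimax expected suboptimality is

$$
\min\Big\{1,\ \sqrt{c^\dagger/N}+d^{1/4}(c^\dagger/N)^{3/4}\Big\},
$$

up to factors depending on $\gamma$ and powers of $\log(N|\mathcal S||\mathcal A|)$.

*Proof.* Combine Theorem 3.4 with Theorem 3.3 for the sparse estimator and $\xi=1/N$. ∎

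Thus, for fixed $\gamma$, accuracy $\varepsilon$ is reached with $\tilde O(c^\dagger\varepsilon^{-2}+c^\dagger d^{1/3}\varepsilon^{-4/3})$ transitions, against the earlier $\tilde O(c^\dagger d\,\varepsilon^{-2})$.

The power $d^{1/6}$ in Lemma 3.1 is also optimal. When $c^\dagger/N=d^{-1/3}$ and $\gamma$ is fixed, Lemma 3.2 gives $\mathbb E_{\nu^{\pi^*}}u=O(d^{-1/6})$, while every learner loses at least $c/\log d$ on some instance.

## 4 Conclusion

Under the coverage condition of Hu et al., the discount factor limits the dimension in the leading error term to $\min\{d,H\}$. The full dimension enters through a second term. For fixed $\gamma$ and finite state spaces, that term is $d^{1/4}(c^\dagger/N)^{3/4}$ up to logarithms.

Three questions remain open. (i) Can the power $d^{1/6}$ be attained without any dependence on $\log|\mathcal S|$? (ii) What is the exact power of $H$ in the second term? (iii) Do the upper bounds extend to trajectories of a Markov behavior policy?

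## Appendix A. Algorithm Details

We condition on $z_1,\dots,z_N$ throughout, and take $C_0$ large enough that $\iota\ge\max\{4,\log(1+KN)\}$. Note that $K\ge H$. Each estimator has a noise level $\omega\ge1$, a set $\mathcal I\subseteq[N]$ of reused samples, and a *reuse cost* $\Gamma(\omega)$.

### A.1 Gaussian Estimator

Let $\mathcal I=[N]$. With independent $G_k\sim\mathcal N(0,I_d)$, set

$$
\mathrm{Est}(f_k)=\sum_ix_if_k(X_i)+\omega\sqrt K\,G_k,\qquad \Gamma(\omega)=27\iota\sqrt d/\omega .
$$

### A.2 Sparse Estimator

Let $\lambda=1/(KN)$ and $n_0=8Kd\iota^2$. Lemma B.3 gives a partition $[N]=\mathcal I\cup\mathcal J_0\cup\dots\cup\mathcal J_{K-1}$, independent of the outcomes, with $|\mathcal I|\le n_0$ and

$$
A_k:=\lambda I+\sum_{i\in\mathcal J_k}x_ix_i^\top\ \succeq\ \frac{\lambda I+\bar\Lambda}{2K},\qquad \bar\Lambda:=\sum_{i\notin\mathcal I}x_ix_i^\top. \tag{2}
$$

Let $\mathcal Q=\{\pm x(z)/u(z):u(z)<\infty\}$ and $T_0=\lceil n_0/\omega^2\rceil$. In round $k$, put $\vartheta_k=\sum_{i\in\mathcal I}x_if_k(X_i)$ and $p_1=0$. For $j=1,\dots,T_0$, draw $q_j\in\mathcal Q$ with probability proportional to $\exp(q^\top(\vartheta_k-p_j)/\omega)$, and set $p_{j+1}=p_j+\omega q_j$. Let $\bar p_k$ be the average of $p_1,\dots,p_{T_0}$, and set

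$$
\mathrm{Est}(f_k)=\bar\Lambda A_k^{-1}\sum_{i\in\mathcal J_k}x_if_k(X_i)+\bar p_k,\qquad \Gamma(\omega)=72\iota^{3/2}K\sqrt d/\omega^2 .
$$

### A.3 Parameters

In the run with cutoff $\tau$, let $\omega$ be the smallest number in $[1,\infty)$ with

$$
\Gamma:=\Gamma(\omega)\le\max\{\omega,\ 1/(4H\tau)\}. \tag{3}
$$

Set $\beta=7K\omega\iota$ and $D_0=H$, and define recursively

$$
\beta_k=\beta+\Gamma D_k,\qquad D_{k+1}=\min\{D_k,\ \gamma D_k+2\tau\beta_k\}.
$$

Solving (3) and using $K\le CH\iota$ gives, for either estimator,

$$
\beta\le C\iota^4H\,\omega^\star(\tau). \tag{4}
$$

For the sparse estimator we have $\omega^3\le72\iota^{3/2}K\sqrt d$. Hence $\omega^2\le n_0$ and $T_0\le2n_0/\omega^2$.

We will also use

$$
\beta_k\le3\beta\quad\text{for }k\ge J. \tag{5}
$$

If $\Gamma\le\omega$, this follows from $D_k\le H$. Otherwise $\Gamma\le1/(4H\tau)$, so $D_{k+1}\le(1-\frac1{2H})D_k+2\tau\beta$, and therefore $D_k\le He^{-k/(2H)}+4H\tau\beta$. Since $\tau\ge N^{-1/2}$, we get $\Gamma D_k\le\frac14+\beta$ for $k\ge J$.

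## Appendix B. Additional Lemmas and Missing Proofs

Call an event *rare* if its probability is at most $(NH|\mathcal A|\iota)^{C}e^{-\iota}$, with $C$ independent of $C_0$. For the sparse estimator, again replace $|\mathcal A|$ by $|\mathcal S||\mathcal A|$. A union of polynomially many rare events is rare. For $C_0$ large enough, a rare event has probability at most $\xi/2$.

Write
$$\Xi(f)=\sum_{i\in\mathcal I}x_i\big(f(X_i)-\mathbb E_if\big).$$
If $f$ is random, $\mathbb E_i$ integrates over a fresh outcome with $f$ held fixed. Functions of a state are evaluated at $s'$.

### B.1 Proof of Lemma 3.1

The following lemma replaces uniform concentration.

**Lemma B.1 (Data reuse).** Fix a run and a round $k$. Let $h:\mathcal S\to[0,1]$ be a fixed measurable transformation of $V_k$. Let $z=(s,a)$, where $a$ is fixed and $s$ is either fixed or equal to $s_l'$ for a fixed $l$. Outside a rare event, if $u(z)<\infty$ then

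$$
|x(z)^\top\Xi(h)|\le(\Gamma+2\iota)\,u(z).
$$

*Proof.* Condition on the outcomes outside $\mathcal I$. If $s=s_l'$, also condition on $X_l$ and remove $l$ from $\mathcal I$; the removed term is at most $u(z)$. The weights $a_i=\alpha_i(z)/u(z)$ are now fixed, and $\|a\|_2\le1$. Put

$$
Z_i=h(s_i')-P_ih,\qquad W=\sum_{i\in\mathcal I}a_iZ_i .
$$

It suffices to show that $W>\Gamma+\iota+3$ is rare, and to apply the same bound to $-a$.

**1. The likelihood.** The outcomes $X=(X_i)_{i\in\mathcal I}$ affect the run only through a sequence of draws $O=(q_1,\dots,q_T)$. Given the past, the density of $q_j$ is proportional to

$$
\exp\Big(\eta\,q^\top\sum_{i\in\mathcal I}x_if_{(j)}(X_i)\Big).
$$

Here both the base measure and the current function $f_{(j)}\in[0,1]$ are determined by the earlier draws. The function $h$ is determined by $O$.

For the Gaussian estimator, the draws are $\mathrm{Est}(f_k)/(\omega\sqrt K)$, so $\eta=1/(\omega\sqrt K)$ and $T=K$. Put $R=3\sqrt{d\iota}$. For the sparse estimator, $\eta=1/\omega$ and $T=KT_0$. Put $R=2$.

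In both cases $9\eta R\sqrt{T\iota}\le\Gamma$. Let $\mathbb E^{(j)}$ denote the conditional expectation over the $j$-th draw, and let $\bar q_j$ be its conditional mean. Outside a rare event, $\|q_j-\bar q_j\|\le R$ for all $j$.

**2. Replacing one sample.** Let $\tilde X_i=(\tilde r_i,\tilde s_i)$ be copies of the $X_i$, independent of everything else. Let $\ell_i$ be the change in the log-likelihood of $O$ when $X_i$ is replaced by $\tilde X_i$. With $\delta_{ij}=f_{(j)}(\tilde X_i)-f_{(j)}(X_i)\in[-1,1]$, we have $\ell_i=M_i-B_i$, where

$$
M_i=\sum_j\eta\delta_{ij}x_i^\top(q_j-\bar q_j),\qquad B_i=\sum_j\log\mathbb E^{(j)}e^{\eta\delta_{ij}x_i^\top(q-\bar q_j)}\ge0 .
$$

We claim that $\sum_iB_i\le\eta^2R^2T$. In the Gaussian case, each summand is at most $\eta^2\|x_i\|^2/2$, and $\sum_i\|x_i\|^2\le d$. In the sparse case, use $e^y\le1+y+2y^2$ for $|y|\le2$, together with $\sum_ix_ix_i^\top\preceq I$ and $\mathbb E^{(j)}\|q-\bar q_j\|^2\le1$.

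Given $(X,\tilde X)$, the vector $M=(M_i)$ is a sum of martingale differences of norm at most $\eta\|q_j-\bar q_j\|$. In the Gaussian case, discard the differences with $\|q_j-\bar q_j\|>R$; by symmetry, the sum remains a martingale. Lemma B.4(a) gives $\|M\|_2\le\eta R\sqrt{2T\iota}$ outside a rare event.

Define $b_i=(1-e^{\ell_i})_+\in[0,1]$. Then $b_i\le|M_i|+\min\{1,B_i\}\le|M_i|+\sqrt{B_i}$. So, outside a rare event,

$$
\|b\|_2\le3\eta R\sqrt{T\iota}\le\Gamma/3. \tag{6}
$$

**3. A tail bound.** Put $y_0=e(1+\Gamma/3)$, $y=y_0+\iota$ and $\Psi(w)=e^{\min\{w,y\}}$. The variable $W_i=W-a_iZ_i$ depends only on $O$ and on the outcomes other than $X_i$. Therefore

$$
\mathbb E[Z_i\Psi(W_i)]=\mathbb E\big[(h(s_i')-h(\tilde s_i))\Psi(W_i)\big]=\mathbb E\big[(h(s_i')-h(\tilde s_i))\Psi(W_i)\,b_i\big].
$$

To see the second equality, note that $1-b_i$ times the likelihood of $O$ is the minimum of the two likelihoods. This minimum is symmetric in $(X_i,\tilde X_i)$, while $h(s_i')-h(\tilde s_i)$ is antisymmetric. Their product integrates to zero.

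Since $|W-W_i|\le|a_i|\le1$, we have $\Psi(W_i)\le e\Psi(W)$ and $|\Psi(W)-\Psi(W_i)|\le e|a_i|\Psi(W)$. Summing over $i$ and applying Cauchy–Schwarz gives

$$
\mathbb E[W\Psi(W)]\le e\,\mathbb E\big[(1+\|b\|_2)\Psi(W)\big].
$$

Consequently,

$$
\mathbb E[(W-y_0)\Psi(W)]\le e\sqrt N\,e^y\,\mathbb P(\|b\|_2>\Gamma/3).
$$

The function $(w-y_0)\Psi(w)$ is at least $-e^{y_0}$ everywhere, and at least $e^y$ for $w\ge y$. Hence

$$
\mathbb P(W\ge y)\le e^{-\iota}+e\sqrt N\,\mathbb P(\|b\|_2>\Gamma/3).
$$

This event is rare by (6), and $y\le\Gamma+\iota+3$. ∎

Next, let $F_k=\sum_{j\le k}f_j$, so that $F_k(r,s')=r+\gamma V_k(s')$. Define the estimator's own error by $E_k=\theta_k-\theta(F_k)-\Xi(F_k)$.

**Lemma B.2 (Accuracy).** For $z$ as in Lemma B.1, we have $|x(z)^\top E_k|\le3K\omega\iota\,u(z)$ outside a rare event.

*Proof.* For the Gaussian estimator, $E_k=\omega\sqrt K\sum_{j\le k}G_j$ is independent of the data. The Gaussian tail bound gives the claim.

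For the sparse estimator, fix $z$ and write $x=x(z)$ and $u=u(z)$. A union bound over $\mathcal S$ will then cover $s=s'_l$. By (1), $\mathbb E_if_j=x_i^\top\theta(f_j)$. It follows that

$$
\mathrm{Est}(f_j)-\theta(f_j)-\Xi(f_j)=\bar\Lambda A_j^{-1}\sum_{i\in\mathcal J_j}x_i\big(f_j(X_i)-\mathbb E_if_j\big)-\lambda\bar\Lambda A_j^{-1}\theta(f_j)+(\bar p_j-\vartheta_j).
$$

We bound the three terms in the direction $x$, summed over $j\le k$. By (2) and $\bar\Lambda\preceq I$, we have $x^\top\bar\Lambda A_j^{-1}\bar\Lambda x\le2Ku^2$.

The function $f_j$ is independent of batch $\mathcal J_j$. So the first terms form a martingale whose squared ranges sum to at most $2K^2u^2$. By the Azuma–Hoeffding inequality, their total is at most $Ku\sqrt\iota$ outside a rare event.

Since $\|\theta(f_j)\|\le\sqrt N$ and $A_j\succeq\lambda I$, each second term is at most $\sqrt{2K}\,u\sqrt{\lambda N}=\sqrt2\,u$.

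For the third term, consider one round with target $\vartheta$. We have $\|\vartheta\|^2\le n_0$ and

$$
\|\vartheta-p_{t+1}\|^2=\|\vartheta-p_t\|^2-2\omega\,q_t^\top(\vartheta-p_t)+\omega^2 .
$$

By telescoping, the average of $q_t^\top(\vartheta-p_t)$ is at most $n_0/(2\omega T_0)+\omega/2\le\omega$. Each draw is within $\omega\iota$ of $\max_{q\in\mathcal Q}q^\top(\vartheta-p_t)$, except with probability $|\mathcal Q|e^{-\iota}$. By convexity of this maximum and symmetry of $\mathcal Q$, each third term is at most $\omega(1+\iota)u$.

The total is at most $Ku(\sqrt\iota+\sqrt2+\omega+\omega\iota)\le3K\omega\iota\,u$. ∎

*Proof of Lemma 3.1.* For a run with cutoff $\tau$, put $\kappa(z)=\mathbf 1\{u(z)\le\tau\}$. Products with $\kappa$ are zero where $\kappa=0$. Let $V^\circ:\mathcal S\to[0,H]$ solve

$$
V^\circ(s)=\max_aQ^\circ(s,a),\qquad Q^\circ=\kappa\cdot(r+\gamma PV^\circ).
$$

This function does not depend on the outcomes. Let $h_k$ be $V^\circ-V_k$ clipped to $[0,D_k]$.

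**1. Good states.** Call $s$ *good* if, in every run, for every $k<K$ and every $z=(s,a)$ with $u(z)\le\tau$,

$$
|x(z)^\top\Xi(r+\gamma V^\circ)|\le H\iota\,u(z),\quad |x(z)^\top\Xi(h_k)|\le D_k(\Gamma+2\iota)u(z),\quad |x(z)^\top E_k|\le3K\omega\iota\,u(z).
$$

Let $\mathcal B$ be the random set of states that are not good. For a fixed $s$, and for $s=s_l'$, the event $s\in\mathcal B$ is rare. The first inequality follows from Hoeffding's inequality, after conditioning on $X_l$ and bounding its term by $Hu(z)$. The other two are Lemmas B.1 and B.2.

By a union bound, Fubini's theorem and Markov's inequality, outside a rare event

$$
s_1',\dots,s_N'\notin\mathcal B\qquad\text{and}\qquad\mu_0(\mathcal B)+\sum_iP_i(\mathcal B)\le1/N. \tag{7}
$$

Assume (7) from now on. By (1), $P(\mathcal B\mid z)\le u(z)/N$.

**2. Tracking $V^\circ$.** We show by induction that $0\le V^\circ-V_k\le D_k$ on good states. This holds for $k=0$.

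Suppose it holds for $k$. Then $e_k=V^\circ-V_k-h_k$ vanishes outside $\mathcal B$, and $|e_k|\le H$. So (7) gives $|x(z)^\top\Xi(e_k)|\le Hu(z)$. For good $s$ and $\kappa(z)=1$,

$$
x(z)^\top\theta_k-(r+\gamma PV_k)(z)=x(z)^\top\big[E_k+\Xi(r+\gamma V^\circ)-\gamma\Xi(h_k)-\gamma\Xi(e_k)\big].
$$

Its absolute value is at most $(3K\omega\iota+3H\iota+H+\Gamma D_k)u(z)\le(\beta_k-H)u(z)$. Thus, at good states and for all actions,

$$
\kappa\cdot\big(r+\gamma PV_k-(2\beta_k-H)u\big)\le Q_k\le\kappa\cdot(r+\gamma PV_k-Hu). \tag{8}
$$

The induction hypothesis and the bound on $P(\mathcal B\mid z)$ give $-Hu\le\gamma P(V^\circ-V_k)\le\gamma D_k+Hu$. Together with (8), this yields

$$
Q^\circ-\gamma D_k-2\tau\beta_k\le Q_k\le Q^\circ .
$$

Hence $\max\{V_k,\max_aQ_k\}$ lies in $[V^\circ-D_{k+1},V^\circ]$. The truncations in step 4 of Algorithm 1 preserve this, because $H\ge V^\circ$ and $D_k-1\le\gamma D_k\le D_{k+1}$. This closes the induction, so (8) holds for all $k<K$.

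**3. The returned policy attains its estimate.** At good states, we claim that $V_k(s)\le(r+\gamma PV_k)(s,\pi_k(s))$. When step 5 selects a maximizer, the claim for $k+1$ follows from (8) and $V_{k+1}\ge V_k$. Otherwise $V_{k+1}(s)=V_k(s)$, and it follows from the claim for $k$ and the same monotonicity. Moreover, $V_k(s)>0$ implies $u(s,\pi_k(s))\le1$.

Let $\hat V$ be the pointwise maximum of $V_K$ over all runs. At a good state, either $\hat V(s)=0$, or both

$$
\hat V(s)\le(r+\gamma P\hat V)(s,\hat\pi(s))\qquad\text{and}\qquad P(\mathcal B\mid s,\hat\pi(s))\le1/N .
$$

So $\Delta=\sup_{s\notin\mathcal B}(\hat V-V^{\hat\pi})_+(s)$ satisfies $\Delta\le\gamma(\Delta+H/N)$. Therefore

$$
V^{\hat\pi}\ge\hat V-H^2/N\quad\text{on good states}. \tag{9}
$$

**4. Comparison with $\pi$.** Fix a run and a stationary policy $\pi$. Along its trajectory $\bar z_0,\bar z_1,\dots$ from $s$, define

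$$
U_j(s)=\mathbb E_\pi\sum_{t<j}\gamma^t\Big(\prod_{l\le t}\kappa(\bar z_l)\Big)(r-6\beta u)(\bar z_t).
$$

Then $U_j\le H$ and $U_{j+1}\le U_j+1$. We show that $V_{J+j}\ge U_j$ on good states for $0\le j\le J$.

This is clear for $j=0$. If it holds for $j$, then $\gamma PV_{J+j}\ge\gamma PU_j-Hu$. By (5) and (8),

$$
Q_{J+j}\ge\kappa\cdot(r-6\beta u+\gamma PU_j).
$$

Averaging over $a\sim\pi(\cdot\mid s)$ gives $\max_aQ_{J+j}\ge U_{j+1}$. Both truncation levels are also at least $U_{j+1}$, which proves the claim for $j+1$.

The reward removed by the cutoff is at most $\sum_l\gamma^lH\,\mathbb P_\pi(u(\bar z_l)>\tau)=H^2\nu^\pi(u>\tau)$. Since $H\gamma^J\le H/N$,

$$
\mathbb E_{\mu_0}U_J\ge V_\gamma(\pi)-H/N-H^2\nu^\pi(u>\tau)-6\beta H\,\mathbb E_{\nu^\pi}[u\wedge1].
$$

Combining this with (7), (9) and $\hat V\ge U_J$ on good states gives

$$
V_\gamma(\pi)-V_\gamma(\hat\pi)\le6\beta H\,\mathbb E_{\nu^\pi}[u\wedge1]+H^2\nu^\pi(u>\tau)+3H^2/N .
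$$

Apply (4), and absorb the last term using $u\ge N^{-1/2}$. This proves the lemma for the cutoffs that the algorithm uses. Any other $\tau\in[N^{-1/2},1]$ can be rounded up to one of them, within a factor of two. For $\tau<N^{-1/2}$ we have $\nu^\pi(u>\tau)=1$, so the claim is trivial. ∎

### B.2 Proof of Theorem 3.4

We prove the two terms separately. Their maximum is at least half their sum.

Both constructions use at most $d$ *primitives*. A primitive consists of a deterministic reward and a next-state law, and its feature is a standard basis vector. Unused coordinates are zero.

The actions are $b=\pm1$. The states $s_+$ and $s_-$ are absorbing, with rewards $1$ and $0$, and each has its own primitive. All other primitives have reward $1/2$. Unless stated otherwise, the two actions at a state have the same feature.

To sample a primitive, add an unreachable state where one action has that primitive's feature and the other has the feature of $s_+$. The latter action is optimal there. The design consists only of such samples, so $\Lambda$ is the diagonal matrix of sample counts.

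All feature coordinates below lie in $[-1,1]$. With one-hot $\psi$, the nonzero rows of $M$ are probability vectors, so the norm conditions of Hu et al. hold. We use centered values $\tilde V=V-H/2$, so that $\tilde V(s_\pm)=\pm H/2$.

**1. The first term.** Let $n=\min\{d-4,\lfloor H\rfloor\}$, which is at least $\min\{d,H\}/5$. Let $\rho=\min\{1/H,\sqrt{c^\dagger n/(6N)}\}$. Take states $1,\dots,n$, with $\mu_0$ uniform on them, and independent uniform signs $v_1,\dots,v_n$. Add primitives with laws

$$
R=\tfrac12(\delta_{s_+}+\delta_{s_-}),\qquad R'=\gamma\mu_0+(1-\gamma)R,\qquad P_j=R+\tfrac{v_j}4(\delta_{s_+}-\delta_{s_-}).
$$

Set $\phi(j,b)=e_{R'}+b\rho(e_j-e_R)$. This gives a probability law because $\rho\le1/H$. The optimal action at $j$ is $v_j$.

Sample each $P_j$ once. Since $N\ge2n+8$, the other four primitives can each receive at least $N/8$ samples. From any start, the occupancy of state $j$ is at most $1/H+1/n\le2/n$. Hence, for every vector $y$,

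$$
y^\top\Sigma_{\pi^*,s}\,y\le y_{s_+}^2+y_{s_-}^2+3y_{R'}^2+3y_R^2+\frac{6\rho^2}n\sum_jy_j^2\le c^\dagger y^\top\Sigma_{\mathcal D}\,y .
$$

A policy with mean action $\bar b_j$ at state $j$ has centered value

$$
\frac{\gamma\rho H^2}{4(1+\gamma)}\cdot\frac1n\sum_j\bar b_jv_j .
$$

After one sample from $P_j$, we have $|\mathbb E[v_j\mid\mathcal D]|=1/2$, so $\mathbb E[\bar b_jv_j]\le1/2$. The expected suboptimality is therefore at least $\rho H^2/24$, which gives the first term.

**2. Parameters for the second term.** Now let $\rho=\min\{1,\sqrt{c^\dagger/(5N)}\}$ and $\sigma^2=1/(100\log d)$. Let $g$ be the largest even integer not exceeding $\min\{\rho\sqrt d/2,\ \rho^{-2}\}$.

If $\sigma\sqrt g<480$, then $\min\{1,\rho^{3/2}d^{1/4}\}\le C\rho\sqrt{\log d}$. In that case the first term already dominates the second, up to a constant. So assume $\sigma\sqrt g\ge480$.

Put $L=\lfloor g/\rho^2\rfloor\ge g$ and $n=gL$. Then

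$$
g/2\le\rho^2L\le g,\qquad \rho^{-2}\le n\le d/4,\qquad c\min\{1,\rho^{3/2}d^{1/4}\}\le\rho\sqrt g\le1. \tag{10}
$$

**3. The instance.** Add an absorbing state $s_=$ with its own primitive, so that $\tilde V(s_=)=0$. Add states $t_1,\dots,t_L$ and an initial state $s_0$, and let $\mu_0=\delta_{s_0}$.

Split $[n]$ into groups $I_1,\dots,I_L$ of size $g$. Fix signs $\epsilon_i$ that sum to zero in each group. Let $R_k$ be uniform on $\{s_+,s_-,s_=,t_k\}$. For $v,w\in[-1,1]^n$ and $i\in I_k$, put

$$
P_i=R_k+\Delta_i,\qquad\Delta_i=\tfrac14\big[\epsilon_iv_i(\delta_{s_+}-\delta_{s_-})+w_i(\delta_{t_k}-\delta_{s_=})\big].
$$

The $R_k$ and $P_i$ are primitives, making $n+L+3\le d$ in all. Define

$$
\phi(t_k,b)=(1-\rho\sqrt g)\,e_{s_=}+\rho\sqrt g\,e_{R_k}+\frac\rho{\sqrt g}\sum_{i\in I_k}\epsilon_ie_i,
$$

$$
\phi(s_0,b)=\frac1L\sum_ke_{R_k}+\frac{b\rho}{\sqrt n}\sum_k\sum_{i\in I_k}(e_i-e_{R_k}).
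$$

These features do not depend on $(v,w)$. Write

$$
S_k=\sum_{i\in I_k}v_i,\qquad W_k=\sum_{i\in I_k}w_i,\qquad Y=\sum_i\epsilon_iv_i .
$$

The law at $t_k$ is $(1-\rho\sqrt g)\delta_{s_=}+\frac\rho{\sqrt g}\sum_{i\in I_k}(R_k+\epsilon_i\Delta_i)$, which is a probability law. Since $\rho L\le\sqrt n$ by (10), the laws at $s_0$ are probability laws whenever $|Y|\le\sqrt n$ and all $|W_k|\le1$.

Sample each $P_i$ once and each $R_k$ exactly $g$ times. Give each absorbing primitive at least $N/8$ of the remaining samples. Then

$$
u(s_0,b)^2\le3\rho^2+2/n\le5\rho^2,\qquad u(t_k,b)^2\le8/N+2\rho^2,
$$

and $u^2\le8/N$ for the absorbing primitives. All of these are at most $c^\dagger/N$. Since $\phi\phi^\top\preceq u^2\Lambda$, the design has coverage $c^\dagger$.

**4. Values.** The Bellman equation at $t_k$ reads

$$
\tilde V(t_k)=\frac{\gamma\rho}{4\sqrt g}\Big[HS_k+\Big(g+\sum_{i\in I_k}\epsilon_iw_i\Big)\tilde V(t_k)\Big].
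$$

The coefficient of $\tilde V(t_k)$ on the right lies in $[0,1/2]$. Hence $\tilde V(t_k)=c_kH\rho S_k/\sqrt g$ for some $c_k\in[1/8,1/2]$.

At $s_0$, the value of action $b$ is a term independent of $b$ plus $\gamma bG$, where

$$
G=\frac{\rho H}{4\sqrt n}\Big[Y+\frac\rho{\sqrt g}\sum_kc_kW_kS_k\Big]. \tag{11}
$$

**5. The prior.** Let $\chi$ be a uniform sign. Independently in each group, draw

$$
v\sim\mathcal N\big(0,\sigma^2(I+\mathbf 1\mathbf 1^\top)\big),\qquad w=\chi(I+\mathbf 1\mathbf 1^\top)^{-1}v .
$$

Then $W_k=\chi S_k/(g+1)$. The $S_k$ are independent $\mathcal N(0,\sigma^2g(g+1))$ variables, and $Y\sim\mathcal N(0,\sigma^2n)$.

Let $\mathcal G$ be the event that

$$
\max_i\max\{|v_i|,|w_i|\}\le\tfrac12,\qquad|Y|\le10\sigma\sqrt n,\qquad\sum_kS_k^2\ge\tfrac12\sigma^2g(g+1)L .
$$

Gaussian tails and Chebyshev's inequality give $\mathbb P(\mathcal G^c)\le4nd^{-6}+0.01+8/L\le0.05$.

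On $\mathcal G$ the instance is a valid MDP. Moreover, by (10),

$$
\chi\frac\rho{\sqrt g}\sum_kc_kW_kS_k\ge\frac{\sigma^2\rho\sqrt g\,L}{16}\ge\frac{\sigma^2\sqrt{ng}}{24}\ge2|Y| .
$$

So (11) gives $\chi G\ge H\sigma^2\rho\sqrt g/192$. In particular, the optimal action at $s_0$ is $\chi$.

**6. The data hide $\chi$.** Draw independent $\zeta_i\sim\mathcal N(0,\sigma^2)$. Given $\chi$, the pair $(v+\zeta,\ w-\chi\zeta)$ is centered Gaussian. Its cross-covariance is $\chi\sigma^2I-\chi\sigma^2I=0$, and its two marginal covariances do not depend on $\chi$. It is therefore independent of $\chi$.

Clip its coordinates to $[-1,1]$, and use them in place of $(v,w)$ to sample the primitives. The resulting dataset $\mathcal D'$ is also independent of $\chi$.

Now fix $(\chi,v,w)$ in $\mathcal G$. The law $P_i$ is affine in $(v_i,w_i)$, and $\zeta_i$ has mean zero. After averaging over $\zeta_i$, the single sample from primitive $i$ therefore has a law within total variation

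$$
\tfrac12\,\mathbb E\big(|\zeta_i|-\tfrac12\big)_+\le e^{-1/(8\sigma^2)}\le d^{-12}
$$

of $P_i$. These samples are conditionally independent. Hence the conditional laws of $\mathcal D$ and $\mathcal D'$ are within total variation $d^{-11}$.

Let $\bar b$ be the learner's mean action at $s_0$. On input $\mathcal D'$, the mean of $(1-\chi\bar b)/2$ is exactly $1/2$. On the real data, it follows that

$$
\mathbb E\big[\mathbf 1_{\mathcal G}\,(1-\chi\bar b)/2\big]\ge\tfrac12-0.05-d^{-11}\ge0.4 .
$$

On $\mathcal G$, the suboptimality equals $\gamma|G|(1-\chi\bar b)$. So some instance in $\mathcal G$ has expected suboptimality at least $cH\sigma^2\rho\sqrt g$. By (10), this gives the second term. ∎

### B.3 Technical Lemmas

**Lemma B.3 (Splitting the design).** There is a partition satisfying (2) with $|\mathcal I|\le8Kd\iota^2$.

*Proof.* Start with $\mathcal I=\emptyset$, and maintain $A=\lambda I+\sum_{i\notin\mathcal I}x_ix_i^\top$. While some $i\notin\mathcal I$ has $x_i^\top A^{-1}x_i>1/(8K\iota)$, move it to $\mathcal I$.

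Each move multiplies $\det A$ by $1-x_i^\top A^{-1}x_i\le e^{-1/(8K\iota)}$. The determinant starts at $(1+\lambda)^d$ and stays at least $\lambda^d$. So there are at most $8K\iota d\log(1+KN)\le8Kd\iota^2$ moves.

Assign the remaining indices independently and uniformly to the $K$ batches. The matrix

$$
A^{-1/2}\Big(\frac\lambda KI+\sum_{i\in\mathcal J_k}x_ix_i^\top\Big)A^{-1/2}
$$

has mean $I/K$. After dividing its deterministic part into small pieces, it is a sum of independent positive semidefinite matrices of norm at most $1/(8K\iota)$. By Lemma B.4(b), condition (2) fails for some $k$ with probability at most $Kde^{-\iota}<1$. ∎

**Lemma B.4.**

(a) (Pinelis, 1994.) Let $M_t$ be a Hilbert-space martingale with $M_0=0$ and increments of norm at most $a$. Then $\mathbb P(\|M_T\|\ge a\sqrt{2Ty})\le2e^{-y}$ for all $y>0$.

(b) (Tropp, 2012.) Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $a$, with $\mathbb ES\succeq\mu I$. Then $\mathbb P(\lambda_{\min}(S)\le\mu/2)\le de^{-\mu/(8a)}$.
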